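# The Approximation Threshold of Monotonic Consistent Caching

Claude

*Autonomous unpublished manuscript*

## Abstract

Monotonic consistent caching (MCC) answers each read request from one database snapshot, never moves an item back to an older version, and tolerates at most $s$ missed writes per item. An and Cao showed that minimizing database reads is NP-hard with `Eager` version selection and in PTIME with `Lazy`. We strengthen this to an exact approximation threshold, for a batch of requests over unit-size items and an initially empty cache. For every fixed $s\ge1$, the threshold is $s+1$. A polynomial-time policy attains this factor, even against schedules that select versions freely. With `Eager`, every smaller constant factor is NP-hard. With free selection the same holds by reduction from Unique Games, whose NP-hardness we take from a 2026 preprint. The latter bound holds even if the cache never overflows, each write has one item, and each read has at most two.

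## 1 Introduction

An application-level cache that tolerates stale data has two decisions to make: what to evict, and which versions to fetch. Under the MCC scheme of An and Cao [2], the second decision is constrained across items by consistency and across requests by monotonicity. They study two rules for it: `Eager` takes the latest snapshot, and `Lazy` takes the oldest permitted one. Neither is always right.

**Example 1:** A shop has a large, initially empty cache and tolerates one missed write per item. It receives the following writes (W) and reads (R):

W{price}, R{price}, W{price}, R{price}, R{stock}, W{stock}, R{stock, rating}.

`Lazy` first fetches the original price, which is too stale for the second read. It fetches price twice and the other items once, for a cost of 4. `Eager` fetches price once, but the miss on rating makes it refresh stock, so it also pays 4. A schedule that is eager on price and lazy on stock pays 3. □

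Theorem 1 of [2] states that finding a cheapest schedule is NP-complete, is NP-hard with `Eager`, and is in PTIME with `Lazy`. Its reduction uses `Eager` and $s=1$, and no approximation bound is stated. This leaves two questions. How close to optimal can an efficient policy get? And how much is lost by adopting the tractable rule `Lazy`?

**Contributions.** We answer both for every fixed staleness bound $s\ge1$, with unit-size items and an initially empty cache. We write `Free` for unrestricted version selection.

*Approximation.* In polynomial time one can find an `Eager` schedule and a `Lazy` schedule that each cost at most $s+1$ times the `Free` optimum.

*Complexity.* Our main results are two matching lower bounds. With `Eager`, approximation within $s+1-\varepsilon$ is NP-hard. With `Free`, it is as hard as Unique Games, and hence NP-hard by the recent Unique Games Theorem [13]. The second bound needs no cache overflow, so version selection alone accounts for the whole factor.

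**Summary & organization.**

- We state the threshold and characterize schedules by the copies they reuse (Section 3).
- We give the $(s+1)$-approximate policy (Section 4).
- We prove the lower bounds with `Eager` (Section 5) and with `Free` (Section 6).

**Related Work.** Three lines of work are relevant.

*Consistent caches.* TxCache [14] and T-Cache [9] are systems for transactional reads over a cache. An, Cao and Zhao [3] study cache policies and request reordering for batched transactions over a single-version database. The closest work is [2], whose model we use. We know of no earlier approximation lower bound for MCC.

*Offline caching.* Belady's rule is optimal for paging [6]. With varying item sizes, caching is NP-hard [7] and has a constant-factor approximation [5]. Our characterization adapts the standard view of caching as interval packing [1, 5, 7].

*Hardness of approximation.* Section 5 starts from a theorem of Guruswami and Lee [10], and Section 6 uses an inequality of Dinur, Mossel and Regev [8]. The closest proof to Section 6 is Svensson's for DAG vertex deletion [15], which builds on Bansal and Khot [4]. From it we borrow cyclic shifts of a long code and the tracking of a quantile across layers. Sampling a bounded number of neighbors follows Khot and Regev [12].

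MCC adds two obstacles. Deleting a vertex removes its constraints, whereas monotonicity survives a re-fetch. Also, every item read must be fetched at least once, which dilutes the gap. We address these with tree-indexed codes and with items whose lifetimes are nested.

## 2 Preliminary

**Database versions.** The input is a sequence $\ell$ of read and write requests, each a set of unit-size items. All items have version 0 in the initial snapshot $D[0]$. A write increments the version of each of its items and creates the next snapshot. Let $v_d(l)$ be the version of $d$ in $D[l]$. We call version $j$ of $d$ a *copy*, written $d[j]$. The reads are $R_1,R_2,\ldots$, and $D[c_t]$ is the latest snapshot when $R_t$ arrives.

A read answered from $D[l]$ *sees* the copies $d[v_d(l)]$ of its items. Snapshot $l\le c_t$ is *admissible* for $R_t$ if, for every $d\in R_t$:

- the staleness $v_d(c_t)-v_d(l)$ is at most $s$; and
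- no earlier read saw a version of $d$ newer than $v_d(l)$.

**MCC schedules.** The cache starts empty and holds at most $k\ge\max_t|R_t|$ copies. A read is a *hit* (an MCC hit in [2]) if all its copies from some admissible snapshot are cached. It is then answered from them, with no fetch. Otherwise the schedule selects an admissible snapshot, fetches the read's missing copies from it, and answers the read from it. The *cost* of a schedule is its number of fetches.

**Version selection.** On a read that is not a hit, `Eager` selects $D[c_t]$, as in Algorithm 1 of [2]. `Lazy` selects the oldest admissible snapshot. `Free` may select any admissible snapshot.

Our results hold whether evictions are allowed at any time or only upon overflow. The schedules we construct evict only upon overflow, and our lower bounds on cost allow arbitrary evictions.

## 3 Approximability of MCC Policies

### 3.1 The Threshold

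**Problem.** We study the problem MCCP of [2] in the batch model, where $\ell$ is known in advance.

- *Input:* a capacity $k$, a sequence $\ell$, and a staleness bound $s$.
- *Output:* a schedule for $\ell$ with the prescribed version selection.
- *Objective:* minimum cost.

Denote the optima by $\mathrm{OPT}_{\rm Free}$, $\mathrm{OPT}_{\rm Eager}$ and $\mathrm{OPT}_{\rm Lazy}$. The first is at most each of the other two.

**Theorem 1:** *Fix an integer $s\ge1$ and $\varepsilon>0$. In the model of Section 2:*

*(1) One can compute in polynomial time an* `Eager` *schedule and a* `Lazy` *schedule, each of cost at most $(s+1)\,\mathrm{OPT}_{\rm Free}$.*

*(2) It is NP-hard to approximate $\mathrm{OPT}_{\rm Eager}$ within $s+1-\varepsilon$.*

*(3) Given the Unique Games Theorem (Fact 5), it is NP-hard to approximate $\mathrm{OPT}_{\rm Free}$ within $s+1-\varepsilon$. This holds even if the cache never overflows, every write has one item, and every read has at most two.* □

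Only part (3) depends on the preprint [13]. Without it, that part holds under Khot's Unique Games Conjecture [11].

By (1), an optimal `Lazy` policy, such as `bMCP` of [2], is within $s+1$ of the unrestricted optimum. By (3), no polynomial-time policy guarantees a smaller constant unless P = NP.

The read size in (3) cannot be lowered. With single-item reads and no overflow, the problem splits into one greedy interval-stabbing problem per item.

### 3.2 Characterization

A *plan* $\lambda=(l_1,l_2,\ldots)$ gives each read a snapshot that is admissible after the preceding choices. A *link* is a triple $(d,t,t')$, where $R_t$ and $R_{t'}$ are consecutive reads of $d$. It is *stable* under $\lambda$ if both reads see the same copy of $d$. A set $K$ of links *fits* if, for every read $R_r$,

$$|R_r|+|\{(d,t,t')\in K:\ t<r<t'\}|\le k .$$

Let $\|\ell\|=\sum_t|R_t|$.

**Lemma 2:** *(a) Every schedule yields a plan and a fitting set $K$ of stable links such that its cost is at least $\|\ell\|-|K|$.*

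*(b) Given a plan $\lambda$ and a fitting set $K$ of stable links, one can compute in polynomial time a schedule of cost at most $\|\ell\|-|K|$ that answers every non-hit $R_t$ from $D[l_t]$.* □

**Proof:** (a) Take the snapshots that the schedule uses. Let $K$ consist of the stable links whose copy stays cached between the two reads. The links passing over $R_r$ concern distinct items outside $R_r$, so $K$ fits.

Suppose $R_{t'}$ sees a copy of $d$ without fetching it. Then an earlier read fetched and saw this copy, and it has stayed cached since. By monotonicity, all reads of $d$ in between saw it too. Hence the link of $d$ ending at $t'$ is in $K$, which gives the bound.

(b) Let $S_t$ consist of the copies that $\lambda$ gives to $R_t$ and the copies of the links of $K$ passing over $R_t$. Put $S_0=\emptyset$. Then $|S_t|\le k$ and $\sum_t|S_t\setminus S_{t-1}|\le\|\ell\|-|K|$.

On a hit, do nothing. Otherwise fetch from $D[l_t]$, and upon overflow evict a copy outside $S_t$. Such a copy exists, since the cache is full and lacks a member of $S_t$. The snapshot is admissible, because every copy seen so far was fetched according to $\lambda$ at an earlier read.

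Consider the number of members of $S_t$ missing from the cache. It rises by at most $|S_t\setminus S_{t-1}|$ when $t$ advances, falls by one with each fetch, and is unchanged by evictions. The cost bound follows. □

If the cache has room for all copies that ever exist, every set of links fits. In that case $\mathrm{OPT}_{\rm Free}$ is the least number of distinct copies seen by a plan.

## 4 An Approximate Policy for the Batch Model

**The policy.** Let $\lambda^+$ be the plan that always takes the latest snapshot, and $\lambda^-$ the plan that always takes the oldest admissible one. For either plan, compute a largest fitting set of stable links and apply Lemma 2(b).

**Proof of Theorem 1(1):** Each link occurs in a consecutive range of the fitting constraints. The constraint matrix is therefore totally unimodular, and linear programming finds a largest fitting set.

For every plan $\lambda$ we have $l^-_t\le l_t$. Indeed, by induction $\lambda^-$ has seen no newer versions than $\lambda$ before $R_t$, so $l_t$ is admissible for it.

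Apply Lemma 2(a) to an optimal `Free` schedule. The links of $K$ join the pairs $(t,d)$ with $d\in R_t$ into $\|\ell\|-|K|\le\mathrm{OPT}_{\rm Free}$ chains. All reads of a chain see one copy $d[j]$, so the latest version of $d$ lies in $[j,j+s]$ at each of them.

Along this chain, $\lambda^+$ sees nondecreasing versions in $[j,j+s]$, and $\lambda^-$ sees nondecreasing versions in $[j-s,j]$. Under either plan, at most $s$ links per chain are unstable. Removing them leaves a fitting set $K'$ of stable links with $\|\ell\|-|K'|\le(s+1)\mathrm{OPT}_{\rm Free}$.

The schedule built from $\lambda^+$ is `Eager`. The schedule built from $\lambda^-$ sees no newer versions than $\lambda^-$, since it fetches according to $\lambda^-$. It sees no older ones, by the minimality of $\lambda^-$. Hence $l_t^-$ is its oldest admissible snapshot, and it is `Lazy`. □

## 5 A Matching Lower Bound with Eager

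From now on let $q=s+1$. A *transversal* of a hypergraph is a vertex set that meets every edge.

**Fact 3** (Guruswami and Lee [10]): *For all $q\ge2$ and $\delta>0$, it is NP-hard to distinguish hypergraphs whose vertices can be partitioned into $q$ transversals from those in which every transversal contains at least a $1-\delta$ fraction of the vertices.* □

We make every schedule refresh a transversal in each of many rounds. Given $q$ disjoint transversals, a schedule can rotate through them and keep staleness at most $s$.

**Construction.** Let the vertices be $1,\ldots,n$, and let $T$ be a multiple of $q$. Vertex $v$ has a set $X_v$ of $M$ *heavy* items. The sequence reads each $X_v$ once and then runs $T$ rounds. Each round has new *light* items $f_e$ for each edge $e$, and $a_{e,v},b_{e,v}$ for each $v\in e$. It has three steps.

1. Read each $a_{e,v}$ and each $b_{e,v}$ alone.
2. For $v=1,\ldots,n$, write $W_v=X_v\cup\{a_{e,v},b_{e,v}:e\ni v\}$.
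3. For $v=1,\ldots,n$, read $Q_{e,v}$ for each $e\ni v$, and then read $Z_v$.

Here

$$Q_{e,v}=\begin{cases}\{b_{e,v},f_e\}&\text{if }v=\min e,\\ \{b_{e,v},a_{e,u},b_{e,u}\}&\text{if }u\text{ is the predecessor of }v\text{ in }e,\end{cases}$$

$$Z_v=X_v\cup\{a_{e,v}:e\ni v\}\cup\{b_{e,v}:v=\max e\}.$$

Each read of step 3 also gets two private light items $g,g'$, which are never written. We add $g$ to the read, and insert the reads $\{g\},\{g'\}$ just before it.

Let $\nu$ be the total number of light items, which does not depend on $M$. Set $M=3\nu$ and $k=nM+\nu$. Finally, prefix the sequence with reads of $k$ distinct dummy items, which fill the cache.

**Proof of Theorem 1(2):** *Soundness.* Fix an `Eager` schedule and a round. Let $S$ be the set of $v$ for which $Z_v$ sees the latest version of $X_v$. Each $v\in S$ costs $M$ fetches in this round. We show that $S$ is a transversal.

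Suppose that $S$ avoids an edge $e=\{v_1<\cdots<v_h\}$. Write $a_j,b_j,Q_j$ for $a_{e,v_j},b_{e,v_j},Q_{e,v_j}$. Each $Z_{v_j}$ uses a snapshot preceding this round's $W_{v_j}$, so it sees $a_j[0]$. Moreover $Z_{v_h}$ sees $b_h[0]$, so by monotonicity $Q_h$ saw $b_h[0]$.

If $Q_j$ sees $b_j[0]$, it does not use the latest snapshot, so it is a hit. For $j>1$, both earlier reads of $a_{j-1}$ saw version 0, so version 1 has not been fetched. Thus $Q_j$ sees $a_{j-1}[0]$. By consistency it sees $b_{j-1}[0]$, and by monotonicity so did $Q_{j-1}$.

Descending on $j$, we find that $Q_1$ is a hit. This is impossible, since $f_e$ has not been read before. So in the second case of Fact 3, the cost is at least $(1-\delta)nMT$.

*Completeness.* Let the transversals $S_1,\ldots,S_q$ partition the vertices. After the prefix, keep the cache full. There are only $k$ non-dummy items, so each overflow can be resolved by evicting a dummy or a superseded copy. We can therefore retain the last fetched copy of every non-dummy item. We can also *force* any read of step 3 to use the latest snapshot, by evicting its item $g$ when $g'$ is fetched.

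In round $r$, let $S=S_i$ with $i\equiv r\pmod q$. Force $Z_v$ for every $v\in S$. For each edge $\{v_1<\cdots<v_h\}$, let $j^*$ be the last index with $v_{j^*}\in S$, and force $Q_1,\ldots,Q_{j^*}$. By induction along step 3, all its other reads are hits.

- For $j=j^*+1$, the read $Q_j$ finds $a_{j-1}[1]$, $b_{j-1}[1]$ and $b_j[0]$. These coexist just after $W_{v_{j-1}}$.
- For $j>j^*+1$, it finds all three items in version 0.
- For $v\notin S$, the read $Z_v$ finds its light items in version 0. These coexist with the cached $X_v$ in the snapshot from which $X_v$ was fetched. At most $s$ writes to $X_v$ have occurred since.

Each light item is fetched at most twice. The cost is therefore at most

$$k+nM+nMT/q+2\nu\le nM(T/q+3).$$

The ratio between the two cases is at least $(1-\delta)T/(T/q+3)$. This exceeds $q-\varepsilon$ for suitable constants $\delta$ and $T$. □

## 6 A Matching Lower Bound with Free Selection

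The preceding reduction relies on a miss refreshing the whole request, which `Free` does not require. We now use monotonicity to compare the staleness of different reads.

### 6.1 Coupling Reads

A *skeleton* is a sequence of single-item reads and writes, together with a set $\Gamma$ of *couplings*. Each item $u$ has a positive integer weight $\mu(u)$ and is written at least $s$ times before its first read. A coupling $(t,t')$ consists of a read $t$ of an item $u$ and a later read $t'$ of another item $v$, subject to a nesting condition:

> The last write to $v$ before $t'$ precedes the last $s$ writes to $u$ before $t$.

An *assignment* gives every read $t$ a staleness $a(t)\in\{0,\ldots,s\}$. The resulting versions of each item must be nondecreasing, and $a(t')\le a(t)$ must hold for all $(t,t')\in\Gamma$.

A read has the weight of its item. It *pays* if it is the first to see its copy. Let $\mathrm{val}$ be the minimum, over assignments, of the total weight of paying reads.

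**Lemma 4:** *Given a skeleton and an integer $M\ge1$, with $M$ and the weights in unary, one can construct in polynomial time an MCCP instance with*

$$M\cdot\mathrm{val}\le\mathrm{OPT}_{\rm Free}\le M\cdot\mathrm{val}+4s|\Gamma|.$$

*Its cache never overflows, its writes have one item, and its reads have at most two.* □

**Proof:** Give the cache room for all copies, so that it suffices to count the copies seen by a plan. We first allow large reads.

Replace each item $u$ by $M\mu(u)$ *clones*. A read of $u$ becomes one read of all its clones. A write to $u$ becomes a *segment* that writes the clones one by one.

For each coupling $(t,t')$, with items $u$ and $v$, and each $j\in\{1,\ldots,s\}$, introduce two new items $g$ and $h$.

- Write $g$ once, in the $j$th most recent segment of $u$ before $t$, ahead of the clone writes.
- Write $h$ once, in the $j$th most recent segment of $v$ before $t'$, after the clone writes.
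- Add $g$ to read $t$, add $h$ to read $t'$, and insert a read $\{g,h\}$ just after $t$.

By the nesting condition, $h$ is written before $g$.

*From plans to assignments.* For each item choose a clone that is seen in the fewest versions, and let $a$ record its staleness. Consider a coupling with $a(t)<s$, and take $j=a(t)+1$. Read $t$ sees $g[1]$. The read $\{g,h\}$ then sees $g[1]$ by monotonicity, and $h[1]$ by consistency. So $t'$ sees $h[1]$, which gives $a(t')\le j-1=a(t)$. Thus $a$ is an assignment, and the plan sees at least $M\cdot\mathrm{val}$ copies.

*From assignments to plans.* Answer each read from the end of the segment that creates its assigned version, or from $D[0]$ for version 0. Then $t$ sees $g[1]$ exactly when $a(t)<j$, and $t'$ sees $h[1]$ exactly when $a(t')<j$. Answer $\{g,h\}$ from the latest snapshot if $a(t)<j$, and from $D[0]$ otherwise. This is monotonic because $a(t')\le a(t)$. The new items have staleness at most $1\le s$ and contribute at most $4s|\Gamma|$ copies.

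*Splitting reads.* Replace each read $R$ with $|R|>2$ by $s|R|+1$ consecutive sweeps, each of which reads all two-element subsets of $R$. A plan for the old sequence gives one for the new sequence with the same copies.

Conversely, take a plan for the new sequence. No write occurs during the sweeps, so the version seen of each item changes at most $s$ times. Hence some sweep sees only one copy of each item of $R$. Among the snapshots created so far, those containing a given copy form an interval. These intervals meet pairwise, so they have a common snapshot. Answering $R$ from it preserves admissibility and uses no new copy. □

**Example 2:** Take a graph on $1,\ldots,n$ and items $u_i$ of weight 1. For $i=n,\ldots,1$, write $u_i$ $s$ times, read it (read $t_i$), and write it $s$ more times. Then read every $u_i$ again (read $t_i'$). Couple $(t_i,t_j')$ for each edge with $i<j$.

Read $t_i'$ avoids paying exactly when $(a(t_i),a(t_i'))=(0,s)$, and such vertices form an independent set. Any independent set is realized by giving $(s,0)$ to the other vertices. So $\mathrm{val}$ equals $2n$ minus the independence number. Taking $M>4s|\Gamma|$ shows, without Unique Games, that exact optimization is NP-hard under the restrictions of Theorem 1(3). □

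### 6.2 The Reduction

**Two known results.** A *unique game* is a bipartite multigraph with vertex set $V$ and a permutation $\pi_e$ of $[N]$ for each directed edge $e$. Reversing an edge inverts its permutation. A labeling $\phi:V\to[N]$ satisfies $e=(u,v)$ if $\phi(v)=\pi_e(\phi(u))$. The *value* of the game is the largest fraction of edges that a labeling satisfies.

**Fact 5** (Unique Games Theorem [13], conjectured in [11]): *For every $\eta\in(0,1/2)$ there is an $N$ such that it is NP-hard to distinguish games of value at least $1-\eta$ from games of value at most $\eta$.* □

As usual, we may assume that the graph is regular. To see this, split each vertex $u$ into $\deg u$ parts. Replace each edge $uv$ by $\lfloor C/(\deg u\deg v)\rfloor$ parallel edges between every part of $u$ and every part of $v$, and pad to degree $C$. For a large polynomial $C$, the value changes by an arbitrarily small amount.

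Call $x,y\in\mathbb Z_m^N$ *adjacent* if $x_z-y_z\in\{-1,0,1\}$ for all $z\in[N]$.

**Fact 6** (a special case of [8, Theorem 3.1]): *For $m\ge3$ and $\delta\in(0,1)$ there is an integer $J\ge1$ with the following property for all $N$. Every $A\subseteq\mathbb Z_m^N$ has a list $\Lambda(A)$ of at most $J$ coordinates, and $\Lambda$ commutes with permutations of coordinates. If $A$ and $A'$ have density at least $\delta$ and disjoint lists, then some point of $A$ is adjacent to some point of $A'$.* □

To obtain this form, apply the cited theorem to the walk on $\mathbb Z_m$ with uniform steps in $\{-1,0,1\}$. The walk is symmetric, and its nontrivial eigenvalues have absolute value below 1. The theorem gives $\kappa$ and $\xi>0$, depending only on $m$ and $\delta$, such that the product walk moves from $A$ to $A'$ with positive probability unless some coordinate has degree-$\kappa$ influence at least $\xi$ on both indicators. Let $\Lambda(A)$ be the coordinates with such influence on $A$. There are at most $\kappa/\xi$ of them.

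**Parameters.** Fix a large integer $L\ge2$, and set

$$\delta=1/L,\qquad p=2L^2,\qquad m=qp.$$

Take $J$ from Fact 6, and set

$$\Delta=JL,\qquad \eta=\delta/(2J^2\Delta^L).$$

Take a regular game from Fact 5 with this $\eta$. All these parameters, and $N$, are constants.

**Trees.** Let $\mathcal T_0=V$, each vertex being its own root. A tree $\tau\in\mathcal T_{i+1}$ consists of a root $u$ and an ordered list of $\Delta$ branches $(e_j,\tau_j)$, with repetitions allowed. Here $\tau_j\in\mathcal T_i$, and $e_j$ is an edge from $u$ to the root of $\tau_j$. Write $\pi_j=\pi_{e_j}$.

If the game has degree $C$, then $|\mathcal T_i|=|V|\,C^{\Delta+\cdots+\Delta^i}$. In a uniformly random tree, the root is uniform, and the branches are independent and identically distributed given the root. Each $\tau_j$ is uniform in $\mathcal T_i$, and each edge of the tree is a uniform edge of the game.

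**Blocks.** A *level-$i$ block* has a new item for each pair $(\tau,x)\in\mathcal T_i\times\mathbb Z_m^N$. It first writes each of these items $s$ times. It then runs rounds $r=1,\ldots,L$, each with three steps.

1. Write each of its items once.
2. If $i>0$, run a new level-$(i-1)$ block, called the *child* of this round.
3. Read each of its items once.

The read of item $(\tau,x)$ in round $r$ has *position* $(\tau,x+rp\mathbf 1)$, where $\mathbf 1$ is the all-ones vector. Each round thus has exactly one read at each position. The skeleton is a single level-$L$ block.

**Couplings.** Write $(y\circ\pi)_z=y_{\pi(z)}$. Let $t'$ be a read at position $(\tau,x)$ in a round with child $B$. Include $(t,t')$ in $\Gamma$ whenever, for some branch $j$ of $\tau$, the read $t$ has position $(\tau_j,y)$ in any round of $B$ and $y\circ\pi_j$ is adjacent to $x$. The nesting condition holds, since $B$ runs entirely between steps 1 and 3.

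**Weights.** There are $L^{L-i}$ blocks at level $i$. Give their items the integer weight $L^i|\mathcal T_L|/|\mathcal T_i|$, so that all levels have equal total weight. Let $\Omega$ be the total weight of all reads. A read drawn in proportion to its weight has a uniform level and, given the level, a uniform block, round and position. The size of the skeleton and its weights are polynomial in the size of the game.

### 6.3 Analysis

**Lemma 7:** *If the game has value at least $1-\eta$, then $\mathrm{val}\le(1/q+3\delta)\,\Omega$.* □

**Proof:** Fix an optimal labeling $\phi$, and call a tree *good* if $\phi$ satisfies all its edges. A tree has at most $2\Delta^L$ edges. So at each level, at most a fraction $2\Delta^L\eta\le\delta$ of the trees are not good.

Identify $\mathbb Z_m$ with $\{0,\ldots,m-1\}$, and define

$$\sigma_0(c)=\lfloor c/p\rfloor\in\{0,\ldots,s\},\qquad \sigma_i(c)=\min_{-i\le c'\le i}\sigma_0(c+c').$$

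Consider a level-$i$ read at position $(\tau,x)$, where $\tau$ has root $u$. Give it staleness $\sigma_i(x_{\phi(u)})$ if $\tau$ is good, and 0 otherwise.

We have $\sigma_0(c+p)\le\sigma_0(c)+1$, and hence the same for $\sigma_i$. The staleness of an item therefore rises by at most one per round, so its versions are nondecreasing.

Consider a coupling whose later read has level $i$ and position $(\tau,x)$, and whose earlier read has position $(\tau_j,y)$. It holds trivially if $\tau$ is not good. Otherwise $\tau_j$ is good, and its root $v$ has $\phi(v)=\pi_j(\phi(u))$. So $y_{\phi(v)}$ is within one step of $x_{\phi(u)}$, and $\sigma_i(x_{\phi(u)})\le\sigma_{i-1}(y_{\phi(v)})$. Thus we have an assignment.

Now draw a read by weight, and put $c=x_{\phi(u)}$. Each of the following events has probability at most $\delta$:

- the read is in round 1;
- its tree is not good;
- $c\bmod p\notin[L,\,p-1-L]$.

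Outside these events, its staleness is $\sigma_0(c)$, and that of the previous read of its item is $\sigma_0(c-p)$. It then pays only if $\sigma_0(c)=0$, an event of probability $1/q$. □

For soundness, we first show that the branches of a tree rarely suggest a common label.

**Lemma 8:** *Suppose that the game has value at most $\eta$. Give each $\tau'\in\mathcal T_i$ a set $I(\tau')$ of at most $J$ labels. For uniform $\tau\in\mathcal T_{i+1}$, the sets $I_j=\pi_j^{-1}(I(\tau_j))$, $1\le j\le\Delta$, are pairwise disjoint with probability at least $1-\delta$.* □

**Proof:** Let $P_u(z)$ be the probability that $z\in I_1$ given root $u$, and let $z_u$ maximize it. Label the vertices independently as follows. With probability $1/2$, vertex $u$ takes $z_u$. Otherwise it draws a uniform tree of $\mathcal T_i$ rooted at $u$ and takes a uniform label from that tree's set, or any label if the set is empty.

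This labeling satisfies a random edge with probability at least $\mathbb E_uP_u(z_u)/(4J)$. Hence $\mathbb E_uP_u(z_u)\le4J\eta$. Since $\sum_zP_u(z)\le J$,

$$\Pr[I_1\cap I_2\ne\emptyset]\le\mathbb E_u\sum_zP_u(z)^2\le4J^2\eta .$$

A union bound over pairs gives $2\Delta^2J^2\eta\le\delta$. □

The next proof shows that reuse at one level lowers the average staleness at the level above. Staleness lies between 0 and $s$, so few levels can have much reuse.

**Lemma 9:** *If the game has value at most $\eta$, then $\mathrm{val}\ge(1-(5s+2)\delta)\,\Omega$.* □

**Proof:** Fix an assignment. Let $F_{B,r}(\tau,x)$ be the staleness at position $(\tau,x)$ in round $r$ of block $B$, and put $G_B=\min_rF_{B,r}$. Let $\theta_B(\tau)$ be the least integer for which

$$A_{B,\tau}=\{x:\ G_B(\tau,x)\le\theta_B(\tau)\}$$

has density at least $\delta$. Then $G_B(\tau,x)<\theta_B(\tau)$ for less than a $\delta$ fraction of the points $x$.

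For a uniform level-$i$ read, abbreviate $F=F_{B,r}(\tau,x)$ and $\theta=\theta_B(\tau)$. Let $\alpha_i=\mathbb E F$ and $\beta_i=\mathbb E\theta$, and let $\gamma_i$ be the probability that the read does not pay.

*Within a level.* A read that does not pay has $r\ge2$ and

$$F=F_{B,r-1}(\tau,x-p\mathbf1)+1\ge G_B(\tau,x-p\mathbf1)+1.$$

Since $x-p\mathbf 1$ is uniform, $\gamma_i\le\Pr[F\ge\theta+1]+\delta$. Moreover,

$$\mathbb 1[F\ge\theta+1]\le F-\theta+s\cdot\mathbb 1[F<\theta],$$

and $\Pr[F<\theta]\le\delta$ because $F\ge G_B(\tau,x)$. Hence

$$\gamma_i\le\alpha_i-\beta_i+(s+1)\delta.\tag{1}$$

*Between levels.* Fix a round of a level-$(i+1)$ block, with staleness function $F'$ and child $B$. For $\tau\in\mathcal T_{i+1}$, let $\psi(\tau)$ be the largest integer for which

$$A'_\tau=\{x:\ F'(\tau,x)\ge\psi(\tau)\}$$

has density at least $\delta$. Then $\mathbb E_xF'(\tau,x)\le\psi(\tau)+s\delta$.

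Call branch $j$ *low* if $\theta_B(\tau_j)<\psi(\tau)$. The couplings give $F'(\tau,x)\le G_B(\tau_j,y)$ whenever $y\circ\pi_j$ is adjacent to $x$. For a low branch, therefore, no point of $A'_\tau$ is adjacent to a point of $\{y\circ\pi_j:y\in A_{B,\tau_j}\}$. By Fact 6, the list $\Lambda(A'_\tau)$ meets

$$I_j=\pi_j^{-1}\bigl(\Lambda(A_{B,\tau_j})\bigr).$$

As $B$ is fixed, $\Lambda(A_{B,\tau_j})$ depends only on $\tau_j$, so Lemma 8 applies. With probability at least $1-\delta$ the sets $I_j$ are pairwise disjoint, and then at most $J=\delta\Delta$ branches are low. In that case

$$\psi(\tau)\le\frac1\Delta\sum_j\theta_B(\tau_j)+s\delta.$$

In the remaining case we use $\psi(\tau)\le s$. Altogether $\mathbb E F'\le\mathbb E\theta_B+3s\delta$. Every level-$i$ block is the child of exactly one round at level $i+1$, so averaging over these rounds gives

$$\alpha_{i+1}\le\beta_i+3s\delta.\tag{2}$$

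*Summing up.* By (1) and (2), $\gamma_i\le\alpha_i-\alpha_{i+1}+(4s+1)\delta$ for $i<L$. Since $\alpha_0-\alpha_L\le s$ and $\gamma_L\le1$,

$$\frac1{L+1}\sum_{i=0}^L\gamma_i\le\frac{s+1}{L+1}+(4s+1)\delta\le(5s+2)\delta.$$

The left side is the weighted fraction of reads that do not pay. □

**Proof of Theorem 1(3):** Apply Lemma 4 to the skeleton with $M=4s|\Gamma|L$, so that $4s|\Gamma|\le\delta M\Omega$. By Lemmas 7 and 9, the two cases of Fact 5 give, respectively,

$$\mathrm{OPT}_{\rm Free}\le(1/q+4\delta)\,M\Omega\qquad\text{and}\qquad\mathrm{OPT}_{\rm Free}\ge(1-(5s+2)\delta)\,M\Omega.$$

For a large enough constant $L=1/\delta$, the ratio of these bounds exceeds $q-\varepsilon=s+1-\varepsilon$. □

## 7 Conclusion

For unit-size items and an initially empty cache, batch MCC has approximation threshold $s+1$ with `Eager` and, given the Unique Games Theorem, with free version selection. Restricting a policy to `Lazy` thus loses no more in the worst case than polynomial running time already forces.

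Our `Eager` reduction uses large requests, and its threshold for bounded request size remains open. So does the threshold for items of varying sizes.
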